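# Minimum-Energy Control for Noisy Time-Invariant Linear Networks: A Sharp Exponent and a Threshold at Half the Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least energy needed to steer a noisy linear network, minimized over the network, the horizon, and the controller. The network is discrete-time and time-invariant. It has $n$ nodes, $m$ inputs with $\|B\|\le1$, and independent unit Gaussian noise at every node. With a prescribed probability, $k$ nodes must reach any target in a ball larger than the tolerance, with squared error per node at most a fixed $\epsilon^2>1$. For $k=n$ and $n/m\to\infty$, we show that the optimal energy per node is $(1-\epsilon^{-2})^{-(1+o(1))n/m}$. The lower bound needs no assumption on the system matrix and allows arbitrary causal feedback. Open-loop control of directed chains attains it. We also find the exact exponent when $k/n$ is bounded away from $1/2$ from above, provided the terminal mean square of the other nodes is capped at a level between $(n/m)^3$ and $e^{o(n/m)}$. Without a cap, one half is a threshold. For large $k\le n/2$, one input and bounded energy per node suffice. For any larger fixed fraction, the energy is exponential in $n/m$ in open loop, and is superpolynomial in $n$ under feedback when $m=o(\sqrt n/\log n)$.

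## I. Introduction

Minimum-energy control (MEC) asks how much input energy it takes to bring a linear system to a prescribed state. For a network with $n$ nodes and $m$ inputs, the central question is how this energy grows with $n/m$, and whether a good design can prevent the growth.

For deterministic networks, the answer depends on the system matrix. The bound in [3] is exponential in $n/m$ under conditions on the eigenvalues and on the conditioning of the eigenvectors. Further results cover undirected networks [4] and clustered eigenvalues [5]. Some condition is unavoidable, because directed networks can be easy to control [6]. For example, a directed chain with unit weights has the identity as its Gramian. A trade-off between controllability and fragility is established in [7]. When only some nodes are steered, [8] reports that the energy falls exponentially as their fraction decreases.

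Sharma and Katewa [1] added process noise to the open-loop problem and replaced exact reachability by a constraint on the terminal error. A data-driven extension appears in [2]. They solve the resulting Stochastic MEC (SMEC) problem for a given system, and identify a cost that a longer horizon cannot remove. This leaves open whether a better network, or feedback, can remove it. We answer this question for their chance constraint on the absolute error.

Noise changes the design problem. The unit chain accumulates a variance of order $n$ per node. Damping the chain suppresses the noise, but it also suppresses the input. Amplification improves the ratio of signal to noise [9], [10], but this does not by itself meet an absolute tolerance.

The paper makes three contributions, all for time-invariant networks with unit noise at every node and $\|B\|\le1$. First, we determine the exponent of the optimal energy for steering the whole state as $n/m\to\infty$. The lower bound covers unstable and non-normal systems, all horizons, and all causal controllers. Second, we determine the exponent for steering $k\ge\alpha n$ nodes, where $\alpha>1/2$, under a subexponential cap on the other nodes. It is governed by $2k-n$. Third, we remove the cap and show that one half remains a threshold: bounded energy per node suffices below it, and polynomial energy does not suffice above it. For feedback, this last statement assumes $m=o(\sqrt n/\log n)$. We know of no earlier exponential energy bound that holds for every system matrix, and no earlier occurrence of this threshold.

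Three ingredients are borrowed. The use of a low-rank Lyapunov recursion to force eigenvalue decay is familiar from [11], [12], where the decay comes from assumptions on the system matrix. Here it must be derived from the chance constraint. Exponential moments of quadratic costs come from risk-sensitive control [13]. The lemma in the Appendix is an elementary estimate of Turán type [14].

*Notation:* $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Eigenvalues $\lambda_i(\cdot)$ of symmetric matrices are in decreasing order. Logarithms are natural. For $V,Z\succeq0$ of size at most $n$, we write
$$\mathcal L(V,Z)\triangleq\log\det(I+VZ).$$
This function is nonnegative, and it is nondecreasing and subadditive in each argument. We also use the following standard facts:

- $\mathcal L(FVF^\top,Z)=\mathcal L(V,F^\top ZF)$.
- $\mathcal L(V,cZ)\le\mathcal L(V,Z)+n\log c$ for $c\ge1$.
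- $\mathcal L(V,Z)\le j\log(1+\operatorname{tr}(VZ)/j)$ if $\operatorname{rank}V\le j$.

## II. Problem Formulation

Consider the network
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad t\ge0,\tag{1}$$
where $A\in\mathbb R^{n\times n}$ is arbitrary and $B\in\mathbb R^{n\times m}$ satisfies $\|B\|\le1$. This normalization fixes the unit of energy, and it includes actuation of $m$ distinct nodes. The noise $w(t)\sim\mathcal N(0,I)$ is i.i.d., and $x(0)$ is any random vector independent of it.

A *causal controller* chooses $u(t)$ as a measurable function of $x(0),\dots,x(t)$ and an independent random seed. An *open-loop controller* uses deterministic inputs. Define
$$C_s\triangleq[B\ \ AB\ \cdots\ A^{s-1}B],\qquad W_s\triangleq C_sC_s^\top,\qquad \Sigma_s\triangleq\sum_{j=0}^{s-1}A^j(A^j)^\top .$$
Then $W_s\preceq W_{s+1}=AW_sA^\top+BB^\top$ and $W_s\preceq\Sigma_s$.

### A. Constraint on the Absolute Error

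Write $x=(z,y)$, where $z\in\mathbb R^k$ contains the *target nodes* and $y\in\mathbb R^{n-k}$ the *free nodes*. Let $\Pi=\operatorname{diag}(I_k,0)$. For a desired value $z_f$, we require
$$\mathbb P\{|z(T)-z_f|^2\le\epsilon^2k\}\ge1-\delta,\tag{2}$$
where $\delta\in(0,1)$ is fixed. The last noise sample cannot be corrected, so we take $\epsilon>1$.

### B. Optimization over Networks

Fix $R>1$ and a cap $\Gamma\in[1,\infty]$. We say that $(A,B,T)$ *achieves* $J$ if, for every $z_f$ with $|z_f|\le R\epsilon\sqrt k$, some causal controller satisfies (2) and
$$\mathbb E\sum_{t=0}^{T-1}|u(t)|^2\le nJ,\qquad \mathbb E|y(T)|^2\le n\Gamma.\tag{3}$$
Thus the targets fill a ball $R$ times as large as the tolerance, and $J$ is the energy per node. The cap is vacuous if $k=n$ or $\Gamma=\infty$.

Let $J^*$ be the infimum of the values achieved over all $(A,B,T)$. Let $J^*_{\rm ol}\ge J^*$ be the same infimum with open-loop controllers only. We set
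$$N\triangleq n/m,\qquad d\triangleq2k-n.$$
All limits are as $N\to\infty$, and $m$ may be fixed or may grow. Implied constants depend only on the parameters declared fixed.

## III. Optimal Energy over All Networks

We begin with conditions that every feasible network must satisfy. For $J\ge1$, define
$$p=1-\delta,\quad K=\frac{4e}{p^2},\quad r=\epsilon^2k+m,\quad \eta=\frac p{4NJ},\quad \eta_0=\frac p{4N\Gamma},$$
with $\eta_0=0$ if $\Gamma=\infty$. Further, define
$$P=\operatorname{diag}(I_k,\eta_0I_{n-k}),\quad M_s=I+\eta^{-1}P^{1/2}W_sP^{1/2},\quad Y_s=P^{1/2}M_s^{-1}P^{1/2},$$
$$\Lambda=\log\Big(1+\frac{Kr}{m\eta}\Big)\le\log J+O(\log(N\epsilon)).\tag{4}$$
The matrix $Y_s$ fixes every vector of $\operatorname{Range}(\Pi)\cap\operatorname{Null}(W_s)$. This subspace has dimension at least $k-sm$.

**Lemma 1** (*Feasibility*). *Let $k\ge n/2$ and $N\ge8/(R-1)^2$, and suppose that $(A,B,T)$ achieves $J\ge1$.*

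*(a) At least $k-q$ eigenvalues of $W_T$ are at least $\eta$, where $q$ depends only on $\delta$ and $R$. In particular, $mT\ge k-q$.*

*(b) For $0\le s<T$ and $\theta>0$,*
$$\mathcal L(\theta\Sigma_{s+1},Y_s)\le\theta r+2\log(2/p),\qquad \operatorname{tr}(Y_s\Sigma_{s+1})\le Kr.$$
*If the controllers are open-loop, then also $\operatorname{tr}(\Pi\Sigma_T)\le Kr$.*

*(c) For $0\le s\le T$, we have $\log\det M_s\le sm\Lambda$.*

*Proof.* By (2), (3), and Markov's inequality, for each target the event
$$|z(T)-z_f|^2\le\epsilon^2k,\qquad \eta\sum_t|u(t)|^2+\eta_0|y(T)|^2\le m\tag{5}$$
has probability at least $p/2$.

(a) Let $v_1,\dots,v_j$ be orthonormal eigenvectors for the eigenvalues below $\eta$ of the leading $k\times k$ block of $W_T$. Project the uncontrolled part of $z(T)$ on their span, divide by $\epsilon\sqrt k$, and call the result $\zeta$. Its law does not depend on the controller.

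On the event (5), the input moves the projection of $z(T)$ by at most $\sqrt m$. Put $R'=(1+R)/2$. The assumptions on $k$ and $N$ give $\sqrt m\le(R'-1)\epsilon\sqrt k$. Taking $z_f=R\epsilon\sqrt k\,v_i$, we obtain
$$\mathbb P\{|\zeta-Rv_i|\le R'\}\ge p/2,\qquad i=1,\dots,j.$$
A point $\zeta$ of the $i$th ball is nonzero and satisfies $\langle\zeta,v_i\rangle^2\ge(1-R'^2/R^2)|\zeta|^2$. Hence no point lies in more than $R^2/(R^2-R'^2)$ of the balls. Summing the probabilities gives
$$j\le q\triangleq\frac{2R^2}{p(R^2-R'^2)}.$$
Cauchy interlacing transfers the conclusion to $W_T$.

(b) Take $z_f=0$, and let $\tilde u$ collect the last $s$ inputs. Then $x(T)=\xi+C_s\tilde u$, where
$$\xi=A^s\big[Ax(T-s-1)+Bu(T-s-1)\big]+\sum_{j=0}^sA^jw(T-1-j).\tag{6}$$
The sum has law $\mathcal N(0,\Sigma_{s+1})$. By causality, it is independent of the first term. Least squares gives
$$\xi^\top Y_s\xi=\min_v\big\{|P^{1/2}(\xi+C_sv)|^2+\eta|v|^2\big\},$$
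so $\xi^\top Y_s\xi\le r$ on the event (5).

Condition on the first term of (6). The Gaussian integral of $e^{-\theta\xi^\top Y_s\xi/2}$ is largest when that term is zero. Therefore
$$\tfrac p2e^{-\theta r/2}\le\mathbb E\,e^{-\theta\xi^\top Y_s\xi/2}\le\det(I+\theta\Sigma_{s+1}Y_s)^{-1/2}.$$
This is the first inequality. The second follows by taking $\theta=1/r$ and using $\det(I+F)\ge1+\operatorname{tr}F$ for $F\succeq0$.

In open loop, $x(T)$ is an $\mathcal N(0,\Sigma_T)$ vector plus an independent term. The same argument then applies to $x(T)^\top\Pi x(T)$.

(c) Since $A^sBB^\top(A^s)^\top\preceq\Sigma_{s+1}$, part (b) gives
$$\frac{\det M_{s+1}}{\det M_s}=\det\big(I_m+\eta^{-1}B^\top(A^s)^\top Y_sA^sB\big)\le e^{m\Lambda}.$$
Finally, $M_0=I$. ∎

Lemma 1 supplies about $k$ directions that the input can reach, and about $k$ directions in which noise must not accumulate. These two subspaces share about $2k-n$ dimensions. The next lemma shows that each shared dimension forces a determinant to grow at every time step.

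**Lemma 2** (*Determinant Growth*). *Let $Y\succeq0$ and $0<\rho\le1$, and define*
$$Z_\ell=\sum_{s=0}^\ell\rho^s(A^s)^\top YA^s.\tag{7}$$
*Let $a,\tau,\beta>0$, and let $V,V'\succeq0$ satisfy $V\preceq AV'A^\top+\beta BB^\top$. Suppose that $\lambda_{k_1}(Y)\ge a$ and $\lambda_{k_2}(V')\ge1/\tau$. Then, for every integer $1\le D\le k_1+k_2-n$,*
$$\begin{aligned}\mathcal L(V',Z_{\ell+1})-\mathcal L(V,Z_\ell)\ \ge\ & D\log\Big(1+\frac a{\tau+\operatorname{tr}(Z_{\ell+1}-Y)/D}\Big)\\&-m\log\Big(1+\frac{\beta\operatorname{tr}(B^\top Z_\ell B)}m\Big)-n\log\frac1\rho .\end{aligned}$$

*Proof.* Let $E=Z_{\ell+1}-Y=\rho A^\top Z_\ell A$. The properties of $\mathcal L$ give
$$\mathcal L(V,Z_\ell)\le\mathcal L(V',E)+n\log\frac1\rho+m\log\Big(1+\frac{\beta\operatorname{tr}(B^\top Z_\ell B)}m\Big).$$
By continuity, we may assume $V'\succ0$. With $F=(V')^{-1}+E$,
$$\mathcal L(V',E+Y)-\mathcal L(V',E)=\mathcal L(F^{-1},Y).$$
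The span of the first $k_1$ eigenvectors of $Y$ meets the span of the first $k_2$ eigenvectors of $V'$ in at least $D$ dimensions. Let $X$ have $D$ orthonormal columns in this intersection. Then
$$X^\top YX\succeq aI,\qquad \operatorname{tr}(X^\top FX)\le\tau D+\operatorname{tr}E.$$
Since $F^{-1}\succeq X(X^\top FX)^{-1}X^\top$, we get
$$\mathcal L(F^{-1},Y)\ge\log\det\big(I+a(X^\top FX)^{-1}\big)\ge D\log\Big(1+\frac{aD}{\operatorname{tr}(X^\top FX)}\Big).$$
The last step uses the convexity of $t\mapsto\log(1+a/t)$. ∎

All our upper bounds use forests whose edges point away from the roots. An edge $v\to v'$ with weight $\omega\ne0$ means $A_{v'v}=\omega$. The *gain* $g_v$ is the product of the weights from the root to $v$.

**Lemma 3** (*Forests*). *Suppose that each tree containing a target node has its own input, which enters at the root with weight one. Suppose that target nodes in the same tree have distinct depths, and that $T$ exceeds all depths. Then an open-loop input of energy $\sum_vz_{f,v}^2/g_v^2$ makes the entries of $z(T)-z_f$ independent, centered, and Gaussian. The terminal variance is $1$ at a root, and $\operatorname{var}(v')=1+\omega^2\operatorname{var}(v)$ along each edge.*

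*Proof.* Let $v$ have depth $j$ in tree $i$, and let $v_s$ be its $s$th ancestor, with $v_0=v$. Then
$$x_v(T)=g_vu_i(T-1-j)+\sum_{s=0}^j\frac{g_v}{g_{v_s}}\,w_{v_s}(T-1-s).$$
Set $u_i(T-1-j)=z_{f,v}/g_v$ for each target node $v$, and set all other input samples to zero. Nodes at different depths or in different trees involve disjoint noise samples. The claims follow. ∎

We now state the main result.

**Theorem 1** (*Optimal Exponent*). *Fix $\delta\in(0,1)$, $R>1$, $\alpha>1/2$, and $\epsilon_0>1$. Let $N\to\infty$ with*
$$\alpha n\le k\le n,\qquad \epsilon\ge\epsilon_0,\qquad \Gamma\ge N^3,\qquad \epsilon^2\log\Gamma=o(N).$$
*Then both $\log J^*$ and $\log J^*_{\rm ol}$ equal $(1+o(1))\Phi$, where*
$$\Phi=\frac{2k-n}m\,\log\Big(1+\frac{2k-n}{(\epsilon^2-1)k}\Big).\tag{8}$$
*In particular, for $k=n$ and $\epsilon_0^2\le\epsilon^2=o(N/\log N)$,*
$$\log J^*=(1+o(1))\,\frac nm\,\log\frac{\epsilon^2}{\epsilon^2-1}.\tag{9}$$

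*Proof.* The quantity $\Phi$ is of order $N/\epsilon^2$. Hence $\log N$, $\log\epsilon$, and $\log\Gamma$ are all $o(\Phi)$.

*Lower bound.* Suppose that $(A,B,T)$ achieves $J$. Since $\Phi\to\infty$, it suffices to treat $J\ge1$. Fix $0<\sigma<\min\{2\alpha-1,1/4\}$ and let $S=\lfloor\sigma N\rfloor$. By Lemma 1(a), $S<T$ for large $N$.

Put $\theta=\sqrt n/r$ and $\Omega=\theta Y_S^{1/2}\Sigma_{S+1}Y_S^{1/2}$, and define
$$Y=Y_S^{1/2}(I+\Omega)^{-1}Y_S^{1/2}=\big(P^{-1}+\eta^{-1}W_S+\theta\Sigma_{S+1}\big)^{-1}.\tag{10}$$
Let $Z_\ell$ be given by (7) with $\rho=1$. Lemma 1(b) gives $\log\det(I+\Omega)\le\sqrt n+O(1)$. Since $t/(1+t)\le\log(1+t)$,
$$\operatorname{tr}Z_S=\operatorname{tr}(Y\Sigma_{S+1})\le\theta^{-1}\log\det(I+\Omega)\le(1+o(1))\epsilon^2k.\tag{11}$$

Moreover, only $O(n^{3/4})$ eigenvalues of $\Omega$ exceed $n^{-1/4}$. Consider the vectors of $\operatorname{Range}(\Pi)\cap\operatorname{Null}(W_S)$ that are orthogonal to the corresponding eigenvectors. They satisfy $v^\top Yv\ge a|v|^2$, where $a=(1+n^{-1/4})^{-1}$. So $Y$ has at least $k-\sigma n-o(n)$ eigenvalues that are at least $a$. Together with (11) and $\epsilon\ge\epsilon_0$, this yields
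$$\operatorname{tr}(Z_\ell-Y)\le(1+o(1))\big[(\epsilon^2-1)k+\sigma n\big],\qquad \ell\le S.$$

Apply Lemma 2 with
$$\beta=N/\eta,\qquad V=V'=\beta W_T,\qquad \tau=1/N.$$
The inequality $V\preceq AVA^\top+\beta BB^\top$ holds because $W_T\preceq W_{T+1}$. By Lemma 1(a), we may take $D=d-\sigma n-o(n)$. For $\ell<S$,
$$\operatorname{tr}(B^\top Z_\ell B)=\operatorname{tr}(YW_{\ell+1})\le\operatorname{tr}(Y_SW_S)=\eta\operatorname{tr}(I-M_S^{-1})\le\eta Sm.$$
Summing over $\ell=0,\dots,S-1$ gives
$$\frac{\mathcal L(V,Z_S)-\mathcal L(V,Y)}{Sm}\ge(1-o(1))\frac{d-\sigma n}m\log\Big(1+\frac{d-\sigma n}{(\epsilon^2-1)k+\sigma n}\Big)-\log(1+NS).$$
Since $\log(1+ct)\ge c\log(1+t)$ for $0\le c\le1$, it follows that
$$\mathcal L(V,Z_S)-\mathcal L(V,Y)\ge(1-O(\sigma)-o(1))\,Sm\,\Phi.\tag{12}$$

Next, we bound the same difference from above. For $V\succ0$, it equals $\mathcal L((V^{-1}+Y)^{-1},Z_S-Y)$, which is at most $\mathcal L(Y^{-1},Z_S-Y)$. By continuity, for every $V\succeq0$,
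$$\mathcal L(V,Z_S)-\mathcal L(V,Y)\le\log\det Z_S-\log\det Y.\tag{13}$$
The right side no longer involves $W_T$. By (11), $\log\det Z_S\le n\log(2\epsilon^2)$. By (10) and Lemma 1(c),
$$-\log\det Y=(n-k)\log\frac1{\eta_0}+\log\det M_S+\log\det(I+\Omega)\le Sm\Lambda+O(n\log\Gamma).$$
Combining these bounds with (4), (12), and (13), we obtain
$$(1-O(\sigma)-o(1))\Phi\le\log J+O(\sigma^{-1}\log\Gamma).$$
All error terms are uniform in $(A,B,T)$. Let $N\to\infty$ and then $\sigma\to0$.

*Upper bound.* Put
$$\Delta=(1-N^{-1/4})(\epsilon^2-1)k,\qquad \omega^2=\frac\Delta{\Delta+d}.$$
Divide $d$ target nodes and the $n-k$ free nodes as evenly as possible among $m$ trees. Each tree has three parts:

1. Starting at the root, its share of the $d$ target nodes forms a chain with weights $\omega$.
2. Its free nodes continue this chain with unit weights.
3. Each free node feeds one further target node, a leaf, with weight $1/N$.

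There are $d+(n-k)=k$ target nodes, and those in one tree have distinct depths. So Lemma 3 applies.

The damped nodes have variance at most $1/(1-\omega^2)=1+\Delta/d=O(\epsilon^2)$. The free nodes have variance $O(N)$, and the leaves have variance $1+O(1/N)$. Hence $|z(T)-z_f|^2$ has mean at most $k+\Delta+O(n/N)$ and variance $O(n\epsilon^4)$. The gap between this mean and $\epsilon^2k$ is at least a constant times $N^{-1/4}\epsilon^2n$. By Chebyshev's inequality, the failure probability is $O(\sqrt N/n)\to0$.

The mean of a free node is either zero or $N$ times the target of the leaf at the same depth. Therefore $\mathbb E|y(T)|^2=O(nN^2\epsilon^2)\le nN^3$ for large $N$. Finally, every gain is at least $\omega^{\lceil d/m\rceil}/N$, so
$$\log J^*_{\rm ol}\le\lceil d/m\rceil\log(1+d/\Delta)+\log(N^2R^2\epsilon^2)=(1+o(1))\Phi.\qquad∎$$

The exponent does not depend on $\delta$ or $R$. Thus, accepting any fixed probability of failure does not improve it, and neither does feedback. Note also that (10) contains a weighted sum of the controllability Gramian and the noise covariance. A sum of the same form underlies the stochastic Gramian of [1].

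### A. Threshold at Half the Nodes

Formula (8) vanishes at $k=n/2$. We next show that this is a threshold even when the free nodes are unrestricted. This case needs a further argument, because a feedback controller can use a long horizon to load unstable modes of the free nodes to enormous amplitudes.

**Theorem 2** (*Threshold*). *Let $\Gamma=\infty$, and fix $\delta\in(0,1)$, $R>1$, $\epsilon>1$, and $\alpha>1/2$.*

*(a) If $k\le n/2$ and $k$ exceeds a constant depending on $\epsilon$ and $\delta$, then, for every $m\ge1$,*
$$J^*\le J^*_{\rm ol}\le\frac{2R^2\epsilon^2}{\epsilon^2-1}.$$

*(b) If $k\ge\alpha n$ and $n/m\to\infty$, then $\log J^*_{\rm ol}=\Theta(n/m)$.*

*(c) If $k\ge\alpha n$ and $m=o(\sqrt n/\log n)$, then, for a constant $c>0$ and all large $n$,*
$$\log J^*\ge\frac{cn}{m^2\log n}.$$
*In particular, $J^*$ grows faster than every power of $n$.*

*Proof.* (a) Arrange $k$ free nodes in a chain driven by one input. Give the first edge weight $\sqrt k$ and the other edges weight one. This is the early amplification used in [9]. The $j$th node has gain $g_j\in\{1,\sqrt k\}$ and variance at most $2g_j^2$.

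Attach a target leaf to this node with weight $b/g_j$, where $b^2=(\epsilon^2-1)/4$. Leave all remaining nodes isolated. By Lemma 3, the target errors are independent, with variances at most $1+2b^2=(1+\epsilon^2)/2<\epsilon^2$. Chebyshev's inequality gives (2) for large $k$. The energy is $|z_f|^2/b^2$, which proves (a).

The upper bound in (b) follows from Theorem 1. We prove the two lower bounds together. Suppose that $(A,B,T)$ achieves $J\ge1$, and let $N$ be large. Define
$$\sigma=\frac{2\alpha-1}5,\qquad c_0=\sigma\log\Big(1+\frac1{1+2K(\epsilon^2+1)/\sigma}\Big),\qquad \gamma=\frac{c_0}{13},$$
$$S=\lfloor\sigma N\rfloor,\qquad T_1=\lceil10\gamma^{-1}n\log n\rceil.$$
As before, $S<T$. For large $n$ we also have
$$(4s+1)^{2n+1}e^{2\gamma n}\le e^{\gamma s}\qquad\text{for all }s\ge T_1.\tag{14}$$
Put $T_0=T$ in case (b) and $T_0=\min\{T,3T_1\}$ in case (c). By (4), it suffices to derive a contradiction from
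$$\Lambda\le\gamma S\ \text{ in case (b)},\qquad 3T_1m\Lambda\le\sigma n\gamma S\ \text{ in case (c)}.\tag{15}$$
The second inequality implies the first.

*Step 1: A projector with small noise.* We claim that some orthogonal projector $Y$ of rank at least $k-2\sigma n$ satisfies
$$\operatorname{tr}(Y\Sigma_{S+1})\le Kr,\qquad \operatorname{tr}(Y\Sigma_{T_0})\le Kr\,e^{\gamma S}.\tag{16}$$
In case (b), take $Y=\Pi$ and use Lemma 1(b).

In case (c), Lemma 1(c) and (15) show that at most $\sigma n$ eigenvalues of $M_{T_0-1}$ exceed $e^{\gamma S}$. Let $Y$ project on the vectors of $\operatorname{Range}(\Pi)\cap\operatorname{Null}(W_S)$ that are orthogonal to the corresponding eigenvectors. Since $P=\Pi$ commutes with every $M_s$, we have $Y\preceq Y_S$ and $Y\preceq e^{\gamma S}Y_{T_0-1}$. Lemma 1(b) now gives (16).

*Step 2: Growth at every step.* Define $Z_\ell$ by (7) with $\rho=e^{-\gamma}$, and let $\beta=8/\eta$. By (16), $\operatorname{tr}Z_\ell\le2Kr$ for $\ell<T_0$. Suppose that $\ell+1<T_0$ and
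$$V_\ell=AV_{\ell+1}A^\top+\beta BB^\top,\tag{17}$$
where $V_{\ell+1}\succeq0$ has at least $k-q-\sigma n$ eigenvalues that are at least $1$. Since $d\ge5\sigma n$, Lemma 2 applies with $a=\tau=1$ and $D=\lceil\sigma n\rceil$. Writing $L_\ell=\mathcal L(V_\ell,Z_\ell)$, we get
$$L_{\ell+1}-L_\ell\ge c_0n-m(\Lambda+\log16)-\gamma n\ge10\gamma n.\tag{18}$$

We also need an upper bound. For $s\le\ell<T_0$, we have $A^sW_{T_0-\ell}(A^s)^\top\preceq\Sigma_{T_0}$. Hence $\operatorname{tr}(W_{T_0-\ell}Z_\ell)\le Kr\,e^{\gamma S}/(1-\rho)$, and
$$\mathcal L(\beta W_{T_0-\ell},Z_\ell)\le n\big(\Lambda+\gamma S+O(1)\big)\le3\gamma Sn.\tag{19}$$

*Step 3: The case $T_0=T$.* Take $V_\ell=\beta W_{T-\ell}$ for $0\le\ell\le S$. These matrices satisfy (17). The difference $W_T-W_{T-\ell}$ has rank at most $\sigma n$, so Lemma 1(a) gives the required eigenvalue count. Summing (18) yields $L_S\ge10\gamma Sn$, contrary to (19). This settles (b), and it settles (c) when $T\le3T_1$.

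*Step 4: The case $T_0=3T_1<T$.* Let $\mathcal U$ be the real spectral subspace of $A$ for the eigenvalues of modulus greater than $e^{-\gamma}$. Let the columns of $X$ be an orthonormal basis of $\mathcal U$, and write $AX=XA_u$. If $\mathcal U=\{0\}$, omit the terms containing $X$ below.

The subspace $\mathcal U^\perp$ is invariant under $A^\top$, whose restriction to it has spectral radius at most $e^{-\gamma}$. For $v\in\mathcal U^\perp$, Lemma 4 in the Appendix gives
$$|B^\top(A^s)^\top v|\le(2s+1)^ne^{-\gamma(s-n)}\max_{j<n}|B^\top(A^j)^\top v|.$$
Square this inequality, sum over $s\ge T_1$, and use (14). The result is $v^\top W_Tv\le2v^\top W_{T_1}v$. Splitting an arbitrary vector along $\mathcal U^\perp\oplus\mathcal U$ then gives
$$W_T\preceq8W_{T_1}+10\|W_T\|XX^\top.\tag{20}$$

For $T_1\le\ell\le2T_1$, define
$$V_\ell=\beta W_{T_0-\ell}+\kappa XA_u^{-\ell}(A_u^{-\ell})^\top X^\top.$$
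These matrices satisfy (17). By (20), we can choose $\kappa$ so large that $V_\ell\succeq W_T/\eta$ throughout this finite range. Lemma 1(a) and (18) therefore give
$$L_{2T_1}-L_{T_1}\ge10\gamma T_1n.\tag{21}$$

To bound this difference from above, let
$$U_\ell=(A_u^{-\ell})^\top X^\top Z_\ell XA_u^{-\ell}=\sum_{j=0}^\ell\rho^{\ell-j}(A_u^{-j})^\top X^\top YXA_u^{-j}.$$
The spectral radius of $A_u^{-1}$ is at most $e^\gamma$. For $j\le2T_1$ and every $v$, Lemma 4 gives
$$|YXA_u^{-j}v|^2\le(4T_1+1)^{2n}e^{4\gamma T_1}\max_{i<n}|YXA_u^{-i}v|^2\le(4T_1+1)^{2n}e^{5\gamma T_1}\,v^\top U_{T_1}v.$$
Summing over $j$ and using (14), we obtain $U_{2T_1}\preceq e^{6\gamma T_1}U_{T_1}$. By (19) and the properties of $\mathcal L$,
$$\begin{aligned}L_{2T_1}&\le3\gamma Sn+\mathcal L(\kappa I,U_{2T_1})\\&\le3\gamma Sn+6\gamma T_1n+\mathcal L(\kappa I,U_{T_1})\le9\gamma T_1n+L_{T_1}.\end{aligned}$$
This contradicts (21). ∎

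### B. Connections to Deterministic and Time-Varying Networks

Deterministic design seeks a well-conditioned Gramian. The next result gives the exact price of any Gramian spectrum in terminal error. It holds for each finite network and needs no bound on the energy or on $B$.

**Proposition 1** (*Noise Floor of a Gramian*). *Let $m\le n$, and suppose that $W_T$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. For every causal controller and every $x_f$,*
$$\mathbb E|x(T)-x_f|^2\ \ge\ \sum_{s\ge0}\ \sum_{i=1}^{n-sm}\frac{\lambda_{i+sm}}{\lambda_i}.\tag{22}$$
*For every such spectrum, some network attains equality in open loop.*

*Proof.* Assume that the left side is finite. Let $sm<n$, which implies $s<T$. Let $Q_s$ project on $\operatorname{Null}(W_s)$, and put $F_s=Q_sA^s$. By (6),
$$Q_s\,\mathbb E[x(T)w(T-1-s)^\top]=F_s.$$
Bessel's inequality shows that the left side of (22) is at least $\sum_s\|F_s\|_F^2$. Next,
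$$F_sW_TF_s^\top\succeq F_sW_{T-s}F_s^\top=Q_sW_TQ_s,$$
so interlacing gives $\lambda_i(F_sW_TF_s^\top)\ge\lambda_{i+sm}$.

The Gel'fand–Naimark theorem [15, Sec. III.4] states that, for invertible $F$ and $G$, the vector $\log\mathbf s(FG)-\log\mathbf s(G)$ is majorized by $\log\mathbf s(F)$. Here $\mathbf s$ lists the singular values in decreasing order. Take $G=W_T^{1/2}$, apply the convex function $e^{2t}$, and pass to singular $F$ by continuity. This gives
$$\|F_s\|_F^2\ge\sum_i\frac{\lambda_i(F_sW_TF_s^\top)}{\lambda_i},$$
which proves (22).

For equality, take $B=[\sqrt{\lambda_1}e_1\ \cdots\ \sqrt{\lambda_m}e_m]$. Let $Ae_i=\sqrt{\lambda_{i+m}/\lambda_i}\,e_{i+m}$ for $i\le n-m$, and $Ae_i=0$ otherwise. For $T\ge n/m$, we have $A^T=0$ and $W_T=\operatorname{diag}(\lambda_i)$. Steering the mean to $x_f$ leaves the error $\sum_s\|A^s\|_F^2$, which is the right side of (22). ∎

Time invariance is essential in Theorems 1 and 2. Take the chain in the proof of Theorem 2(a), with $n$ nodes and no leaves. At the last step only, replace $A$ by $\operatorname{diag}(b/g_j)$ and apply no input. The whole terminal state then has the law of the leaves in that proof. For large $n$, it meets (2) with energy per node at most $4R^2\epsilon^2/(\epsilon^2-1)$.

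Energy savings of temporal networks over their static counterparts were reported in [16]. By (9), in the present noisy problem with one input and fixed tolerance, a single switch gives an exponential saving over *every* time-invariant network.

## IV. Numerical Example

We take $n=100$ and $m=1$, and report mean-square errors. All values follow from closed-form expressions.

| Network | $k$ | Error per target node | Worst-case energy divided by $\lvert z_f\rvert^2$ |
|---|---|---|---|
| Chain with unit weights | 100 | $50.5$ | $1$ |
| Chain with weights $1/\sqrt2$ | 100 | $\approx1.98$ | $2^{99}\approx6.3\times10^{29}$ |
| Tree of Theorem 2(a) with $b^2=1/2$ | 50 | $\le2$ | $2$ |

By Proposition 1, no network with $W_T=I$ improves on the error in the first row, even with unlimited feedback energy. The second row has the optimal growth rate (9) at $\epsilon^2=2$, namely a factor of two per node. The third row shows the effect of steering only half of the nodes.

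## V. Conclusion

For time-invariant networks with unit noise at every node and $\|B\|\le1$, we showed that steering the whole state to a fixed tolerance costs energy exponential in $n/m$. We found the optimal exponent over all networks, horizons, and causal controllers. We also found it for any fraction of target nodes above one half under a subexponential cap on the free nodes, and proved the threshold statements of Theorem 2 without that cap.

Several questions remain. We have not determined the exact exponent when $k<n$ and the free nodes are unrestricted. In that case, the feedback bound of Theorem 2(c) is smaller in the exponent than our upper bound by a factor of order $m\log n$. The critical window $0<2k-n=o(n)$, and networks in which only some nodes receive noise, are also not covered.

## Appendix

**Lemma 4** (*Extrapolation of Powers*). *Let $F$ be a real square matrix of size at most $n$ with spectral radius at most $\mu$, where $\mu>0$. For every integer $s\ge0$, there are real $c_0,\dots,c_{n-1}$ such that*
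$$F^s=\sum_{j=0}^{n-1}c_j\mu^{s-j}F^j,\qquad \sum_j|c_j|\le(2s+1)^n.$$

*Proof.* By scaling, assume $\mu=1$. Let $\nu_1,\dots,\nu_{n'}$ be the eigenvalues of $F$, with multiplicity. By the Cayley–Hamilton theorem, $F^s=f(F)$, where $f$ is the real polynomial obtained by reducing $t^s$ modulo the characteristic polynomial. Its Newton form is
$$f(t)=\sum_{j=0}^{n'-1}h_{s-j}(\nu_1,\dots,\nu_{j+1})\prod_{i=1}^j(t-\nu_i).$$
Here $h_{s-j}$ is the sum of all monomials of degree $s-j$, and it is zero if $j>s$. There are $\binom sj$ such monomials, each of modulus at most one. The absolute values of the coefficients of the product sum to at most $2^j$. Hence
$$\sum_j|c_j|\le\sum_{j<n}\binom sj2^j\le(2s+1)^n.\qquad∎$$
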